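# Maximizing Stochastic Monotone Submodular Functions under Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the adaptive selection of independent stochastic items under a fixed number of budgets. The objective is a monotone submodular function of the outcomes, given by a value oracle. Each item has an explicitly listed finite distribution, and its cost may be random and correlated with its contribution. For every fixed $\epsilon>0$, we compute in randomized polynomial time a policy that obtains a $1-1/e-\epsilon$ fraction of the optimal adaptive value, provided that its budgets are enlarged by a factor of $1+\epsilon$. The policy observes outcomes only a constant number of times. The constant $1-1/e$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In contrast with matroid constraints, no non-adaptive policy can give this guarantee: even for one budget and deterministic costs, the adaptivity gap exceeds $e/(e-1)$.

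## 1. Introduction

A set function $f$ is *submodular* if the marginal value $f(\omega\mid S):=f(S\cup\{\omega\})-f(S)$ can only shrink as $S$ grows. It is *monotone* if marginal values are never negative. Such functions describe coverage by sensors, influence in a network, and the utility of a risk-averse investor.

In these applications the binding constraint is often a budget. Without uncertainty, budgets are well understood. A ratio of $1-1/e$ is attainable for one budget (Sviridenko 2004), and $1-1/e-\epsilon$ for any fixed number of budgets (Kulik et al. 2013). Doing better is NP-hard (Feige 1998).

Asadpour and Nazerzadeh (2016) asked how much is lost when the outcome of an item is learned only after selecting it. For a matroid constraint, they showed that nothing is lost. An efficiently computable non-adaptive policy comes within $1-1/e-\epsilon$ of the best adaptive one.

We ask the same question for budgets. Here a lucky outcome can make it worthwhile to move the remaining money to a different, indivisible use. We show that this defeats non-adaptive policies. We also show that a bounded amount of adaptivity, with an arbitrarily small increase of the budgets, restores the ratio $1-1/e$.

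### Setting

There are $n$ independent items and $d$ budgets. A policy plays items one at a time, choosing one of several actions for each. The action produces a random outcome, which determines both a cost vector and a contribution to $f$. The run ends when the policy stops or a budget overflows, and the overflowing outcome earns nothing. The benchmark $\mathrm{OPT}$ is the value of the best fully adaptive policy.

### Contributions

Our main result is Theorem 3. With budgets enlarged by $1+\epsilon$, a policy of expected value $(1-1/e-\epsilon)\mathrm{OPT}$ can be computed in time $C(d,\epsilon)$ times a fixed polynomial in the input size. The policy acts in at most $C(d,\epsilon)$ batches. We assume no bound on the size of an individual cost or reward. The constant $C(d,\epsilon)$ is enormous, so the result concerns what is possible in polynomial time.

Theorem 1 shows that adaptivity is necessary. For one budget and deterministic costs, the adaptivity gap is at least $1.588$, whereas $e/(e-1)<1.582$. The separation survives a small enlargement of the budget.

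The main tool is Theorem 2. It replaces the optimal decision tree by a tree of constant size, which we call a *plan*. A plan records how the budgets are divided and how likely that division is to change. It does not record which outcomes occurred. Once the plan is fixed, one run of continuous greedy chooses both the items and the way their outcomes steer the policy. Consequently, the factor $1-1/e$ is paid only once.

**Table 1. Representative guarantees.**

| Objective and costs | Budgets | Ratio | Budget factor | Source |
|---|---|---|---|---|
| Submodular, no randomness | $d$ | $1-1/e-\epsilon$ | $1$ | Kulik et al. (2013) |
| Additive, random costs | $1$ | $1-\epsilon$ | $1+\epsilon$ | Bhalgat et al. (2011), Li and Yuan (2013) |
| Stochastic submodular, fixed costs | $1$ | $(1-1/e)/2$ | $1$ | Bradac et al. (2019) with Sviridenko (2004) |
| Stochastic submodular, fixed costs | $1$ | $1-1/e$ | up to $2$ | Golovin and Krause (2011) |
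| Stochastic submodular, random costs | $1$ | $(1-e^{-1/2})/2$ | $1$ | Yang et al. (2022), pseudo-polynomial time |
| **Stochastic submodular, random costs** | $d$ | $1-1/e-\epsilon$ | $1+\epsilon$ | **Theorem 3** |

### Related Work

Gupta et al. (2017) and Bradac et al. (2019) studied arbitrary prefix-closed constraints, for which the adaptivity gap is exactly $2$. Qiu and Singla (2022) extended the bound $e/(e-1)$ to set systems that admit suitably negatively dependent rounding. Esfandiari et al. (2021) studied batched policies under a cardinality constraint.

Random costs were studied by Dean et al. (2005, 2008). They showed that with $d$ budgets, the adaptivity gap can be of order $\sqrt d$ even for additive rewards. Fukunaga et al. (2019) and Yang et al. (2022) obtained constant ratios for submodular rewards without enlarging the budget. Barak and Talgam-Cohen (2026) studied limited adaptivity for additive rewards.

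The closest techniques are those of Bhalgat et al. (2011), Li and Yuan (2013), and Fu et al. (2018). We borrow their idea of cutting a decision tree into blocks. Their blocks are summarized by a few numbers, and such a summary does not determine the value of a submodular function.

We also use the continuous greedy method of Calinescu et al. (2011), the comparison with Poisson sampling found in Asadpour and Nazerzadeh (2016), and color-coding (Alon et al. 1995). Our recursive labels are a discrete analogue of the adapted distributions of Hoover and Keisler (1984). Discarding a negligible range of scales is a standard device in approximation schemes.

### Organization

Section 2 defines the model, and Section 3 gives the lower bound on the adaptivity gap. Section 4 introduces plans and proves the structural theorem. Section 5 presents the algorithm. Section 6 discusses the assumptions, and Section 7 concludes.

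## 2. Model

Each item $i\in\{1,\dots,n\}$ has a finite set of *actions*. Action $a$ has a finite set $\Omega_a$ of *outcomes*, with probabilities $p(\omega)$. The sets $\Omega_a$ are disjoint, and $\Omega$ is their union. Outcome $\omega$ has a cost $c(\omega)\in\mathbb R_+^d$. Different items are independent.

The objective $f:2^\Omega\to\mathbb R_+$ is monotone and submodular, with $f(\emptyset)=0$. It is given by a value oracle, and all other data are listed explicitly. Vectors are compared coordinatewise, and a scalar stands for a constant vector.

**Definition 1 (Policy).** A policy repeatedly plays one action of an unplayed item and observes the outcome, or else stops. It may use its earlier observations and private randomness.

**Definition 2 (Value of a Policy).** Under budget $B$, an outcome *fits* if its cost plus the cost of all earlier outcomes is at most $B$. The first outcome that does not fit ends the run. The value $V_B(\pi)$ is the expectation of $f$ on the outcomes that fit. We write $\mathrm{OPT}=\max_\pi V_1(\pi)$.

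**Definition 3 (Batched Policies).** An $r$-batch policy plays at most $r$ ordered lists of actions, and sees the outcomes of a list only at its end. A one-batch policy is *non-adaptive*. The *adaptivity gap* is the supremum, over instances, of $\mathrm{OPT}$ divided by the best non-adaptive value under budget $1$.

The objectives of Asadpour and Nazerzadeh with finite supports are included. One applies their function to the largest listed value of each variable, as in their Section 6.2, and subtracts its value at zero. A partition constraint allowing one element per part is also included, by making each part an item.

An outcome with $c(\omega)\not\le1$ never contributes to $\mathrm{OPT}$, so we let $f$ ignore such outcomes. Then every action satisfies
$$\sum_{\omega\in\Omega_a}p(\omega)f(\{\omega\})\le \mathrm{OPT}.\tag{1}$$

## 3. The Adaptivity Gap under a Budget

**Theorem 1 (Adaptivity Is Necessary).** There is an instance with one budget, deterministic costs and one action per item whose adaptivity gap exceeds $1.588$. In this instance every non-adaptive policy $\pi$ has $V_{1.001}(\pi)<0.631\,\mathrm{OPT}$.

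The example combines the coverage instance of Asadpour and Nazerzadeh, which they attribute to Vondrák, with an exponential trade-off like that of Bradac et al. (2019).

*Proof.* Let $t_0=\ln(5/4)$, and scale costs so that the budget is $B=1+t_0$. There are $m$ points of weight $1/m$, with $m$ large, and three kinds of items.

- Each point has $m^2$ *sensors* of cost $1/m^2$. Each covers that point with probability $1/m$.
- There are $m^2$ *tickets* of cost $1/m^2$. Each covers all points with probability $1/m^2$.
- For each multiple $t\le t_0$ of $1/m^2$, there is a *project* of cost $B-t$ and deterministic value $e^{-t}-e^{-B}$.

The objective is the covered weight plus the value of the projects.

Fix a set of sensors and tickets of total cost $x$. By convexity and the inequality $(1-1/m^2)^m\ge1-1/m$, its expected uncovered weight is at least $(1-1/m)^{mx}=e^{-x}-o(1)$.

Under budget $(1+\eta)B$ with $\eta\le0.001$, at most one project fits, and project $t$ forces $x\le t+\eta B$. With or without a project, the non-adaptive value is therefore at most
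$$1-e^{-B}+\eta B+o(1)<0.7057+1.224\,\eta .$$

An adaptive policy buys tickets until one succeeds or $\lfloor t_0m^2\rfloor$ have failed. If it succeeds after spending $t$, it buys project $t$. Otherwise it buys up to $m^2$ sensors, each for a currently uncovered point. These cover $\min\{m,\mathrm{Bin}(m^2,1/m)\}$ points, of expected weight $1-o(1)$. The value of this policy tends to
$$1+\int_0^{t_0}e^{-t}(e^{-t}-e^{-B})\,dt=1.18-\frac{0.16}{e}>1.1211 .$$
Taking $\eta=0$ and $\eta=0.001$ proves the two claims. ∎

## 4. A Relaxation with Bounded Adaptivity

From now on $\epsilon\le1/100$, the number $1/\epsilon$ is an integer, and $\chi:=\epsilon^3/d$. Constants hidden in $O(\cdot)$ are absolute.

### 4.1. Plans and Fractional Policies

Each internal node of a plan stands for a batch. Usually the batch passes silently. Occasionally one item announces that its outcome calls for a change of course.

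**Definition 4 (Plan).** A plan is a finite rooted tree with the following data.

- Each edge $\sigma$ is *silent* or *loud* and has a probability $\nu_\sigma>0$. The probabilities out of an internal node $v$ sum to one. The loud ones sum to $s_v\le1/2$.
- Each internal node has a cost allowance $b_v\in\mathbb R_+^d$ and a waste allowance $z_v\ge0$.
- Each loud edge has a cost allowance $b_\sigma\in\mathbb R^d_+$, and possibly an integer *tag*.

We identify a leaf $\ell$ with its path from the root, and sums over $v\in\ell$ run over internal nodes. Every leaf must satisfy
$$\sum_{v\in\ell}b_v+\sum_{\text{loud }\sigma\in\ell}b_\sigma\le1+6\epsilon,\qquad \sum_{v\in\ell}z_v+\sum_{v\in\ell\text{ left by a loud edge}}s_v\le5\epsilon.\tag{2}$$

Let $P(v)$ be the product of the edge probabilities above $v$. Let $D$ be the depth of the plan, and put
$$\mu=\min_\ell P(\ell),\qquad\gamma=\epsilon\mu/(D+1)^3 .$$
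A *tagging* gives tags to some of the items. Several items may share a tag.

**Definition 5 (Fractional Policy).** Given a plan and a tagging, a fractional policy $\psi$ consists of non-negative numbers $y_{v,a}$, $q_{v,\omega}$ and, for loud edges, $x_{\sigma,\omega}$. Write $y_{v,i}$ and $q_{v,i}$ for the sums over the actions and outcomes of item $i$. We require the following.

- **(P1)** For $\omega\in\Omega_a$, we have $q_{v,\omega}+\sum_{\sigma\text{ out of }v}x_{\sigma,\omega}\le p(\omega)y_{v,a}$. The total slack of these inequalities at $v$ is at most $z_v$.
- **(P2)** $\sum_\omega x_{\sigma,\omega}\le\nu_\sigma$.
- **(P3)** $\sum_\omega q_{v,\omega}c(\omega)\le b_v$, and $q_{v,\omega}=0$ unless $c(\omega)\le\chi$. Also $x_{\sigma,\omega}=0$ unless $c(\omega)\le b_\sigma$ or $\sigma$ ends in a leaf.
- **(P4)** If $i$ is untagged, then $\sum_{v\in\ell}y_{v,i}\le1$ for all $\ell$, and $y_{v,i}-q_{v,i}\le\gamma$ for all $v$.
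- **(P5)** If $i$ has tag $j$, then $q_{v,i}=0$ everywhere, and $y_{v,i}=0$ below any edge with tag $j$. Its outcomes have $x_{\sigma,\omega}=0$ unless $\sigma$ has tag $j$ or ends in a leaf.

These constraints define a polytope that contains the origin. For each leaf, define the linear functions
$$\lambda_\ell(\omega)=\sum_{v\in\ell\text{ left by a silent edge}}q_{v,\omega}\;+\sum_{\text{loud }\sigma\in\ell:\ c(\omega)\le b_\sigma}\frac{x_{\sigma,\omega}}{\nu_\sigma}.$$
Let $Z_\ell(\psi)$ contain each $\omega$ independently with probability $1-e^{-\lambda_\ell(\omega)}$. The value of $\psi$ is
$$\Phi(\psi)=\sum_\ell P(\ell)\,\mathbf E f(Z_\ell(\psi)).$$

### 4.2. Bounds on Fractional Policies

> **Figure 1. Executing a fractional policy.**
>
> Each untagged item $i$ draws a uniform $U_i\in[0,1]$ once. Start at the root, and do the following at each internal node $v$.
>
> i. For each untagged item $i$, mark off the next unused subintervals of $[0,1]$, one of length $y_{v,a}$ for each of its actions. Put $a$ in the batch if its interval contains $U_i$. A tagged item instead chooses action $a$ with probability $y_{v,a}$, using a fresh coin.
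>
> ii. Play the batch. An item with outcome $\omega\in\Omega_a$ stays silent with probability $q_{v,\omega}/(p(\omega)y_{v,a})$. It announces $\sigma$ with probability $x_{\sigma,\omega}/(p(\omega)y_{v,a})$, and otherwise announces failure.
>
> iii. A dummy announces at most one edge, choosing $\sigma$ with probability $\nu_\sigma-\sum_\omega x_{\sigma,\omega}$.
>
> iv. If there is no announcement, follow silent edge $\sigma$ with probability $\nu_\sigma/(1-s_v)$. If there is exactly one and it is an edge, follow that edge. Otherwise stop.

By (P4) and (P5), no item is played twice. The next lemma is proved in the appendix.

**Lemma 1 (Fractional vs. Batched Policies).** The policy of Figure 1 uses at most $D$ batches and has $V_{1+10\epsilon}\ge(1-O(\epsilon))\Phi(\psi)$. If $f$ is additive, $\Phi(\psi)$ may be replaced by $\sum_\ell P(\ell)\sum_\omega\lambda_\ell(\omega)f(\{\omega\})$.

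### 4.3. Bounds on the Optimal Adaptive Policy

**Theorem 2 (Plans of Constant Size).** From $d$ and $\epsilon$ alone, one can compute an integer $K$ and a finite list of plans with the following property.

Every instance has distinct items $r_1,\dots,r_k$ with $k\le K$, and weights $\alpha_i\ge0$ summing to $\mathrm{OPT}$. Take any tagging that gives each $r_j$ the tag $j$, and let $X$ be the set of the other tagged items. Then some plan in the list has a fractional policy such that, for every family of random sets $Z_\ell\subseteq\Omega$,
$$\sum_\ell P(\ell)\Big[\mathbf Ef(Z_\ell)+\sum_\omega\lambda_\ell(\omega)\,\mathbf Ef(\omega\mid Z_\ell)\Big]\ge(1-O(\epsilon))\mathrm{OPT}-\sum_{i\in X}\alpha_i.\tag{3}$$

**The High Level Idea.** In expectation, a run of the optimal policy has only a bounded number of outcomes of large value or cost. These become the announcements. The remaining outcomes are so small that conditioning on a leaf barely biases their total contribution.

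We label each state by the rounded distribution of the next label. This makes the future of the plan independent of the past, given the current node. We may then average over all histories that reach a node.

### 4.4. Proof of Theorem 2

Scale $f$ so that $\mathrm{OPT}=1$, and fix a deterministic optimal policy $\pi$. A *step* of $\pi$ is given by a history $h$, which determines the next action. The *gain* $w(h,\omega)$ is the marginal value of $\omega$ over the outcomes in $h$ if $\omega$ fits, and zero otherwise.

Write $(h_t,\omega_t)$ for the steps of a run, and put $\Delta_h=\sum_\omega p(\omega)w(h,\omega)$. Let $\alpha_i$ be the expected gain from item $i$.

From any history, the expected remaining gain is at most $1$. Indeed, the continuation of $\pi$ is itself a policy, and by submodularity it is worth no less when run alone. In particular, $\Delta_h\le1$.

#### Step 1: Three thresholds

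We will choose numbers $\theta,\delta,\beta$, each the reciprocal of an integer. They define the following notions.

- An outcome is *large* at $h$ if its gain exceeds $\theta$, if $c(\omega)\not\le\chi$, or if it does not fit. Let $m_h$ be the probability of a large outcome. The expected number of large outcomes in a run is at most $H:=1/\theta+d/\chi+1$.
- A step is *risky* if $m_h>\delta$. The expected number of risky steps is at most $H/\delta$.
- Let $\rho_i$ be the probability that item $i$ is played in a risky step or with a large outcome. The item is *reserved* if $\rho_i>\beta$. Since $\sum_i\rho_i\le2H/\delta$, there are at most $K':=2H/(\delta\beta)$ reserved items. These are $r_1,\dots,r_k$.
- A step is *special* if it is risky or its item is reserved. The expected number of special steps is at most $2K'$.
- An outcome is *silent* if its step is not special and it is not large.

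To each step $t$ with a large outcome, attach an independent *shadow run*. It simulates $\pi$ from $h_t$, conditioning each outcome in turn on not being large, for as long as this is possible. The *lag* of a later item in the shadow run is the sum of $m_h$ over the shadow steps that precede it.

Steps 2 and 3 will produce a plan in a finite family that is computable from $d,\epsilon,\theta,\delta,\beta$. Call a number *fine* for $(\theta,\delta,\beta)$ if it is the reciprocal of an integer, is smaller than all three, and is at most $\epsilon\gamma\mu$ for every plan in that family.

We define candidate thresholds from the inside out.

- Given $\theta$ and $\delta$, there are $1/\epsilon$ candidates for $\beta$, starting at $1$. Each candidate $\beta$ is followed by a number $\beta^-$ that is fine for $(\theta,\delta,\beta)$.
- Given $\theta$, there are $H/\epsilon^2$ candidates for $\delta$, starting at $\epsilon^2/H$. Each is followed by a number $\delta^-$ that is fine for all candidate triples beginning with $(\theta,\delta)$.
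- There are $1/\epsilon$ candidates for $\theta$, starting at $1$. Each is followed by a number $\theta^-$ that is fine for all candidate triples beginning with $\theta$.

In each sequence, the follower of a candidate is the next candidate. The list in the theorem is the union of the families over all candidate triples, and $K$ is the largest $K'$.

The intervals between consecutive candidates are disjoint. By averaging, we can therefore choose $\theta$, then $\delta$, then $\beta$, so that the following hold.

- **(A)** Gains in $(\theta^-,\theta]$ have expected total at most $\epsilon$.
- **(B)** Steps whose item has lag in $(\delta^-,\delta]$ in an earlier shadow run have expected total gain at most $2\epsilon$.
- **(C)** Items with $\rho_i\in(\beta^-,\beta]$ have expected total gain at most $\epsilon$.

To see (B), note that a run has more than $H/\epsilon$ large outcomes with probability at most $\epsilon$. The steps after that point thus carry expected gain at most $\epsilon$. Every other step is counted for at most $H/\epsilon$ of the $H/\epsilon^2$ intervals.

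#### Step 2: Cutting the run into rounds

Let $\delta'=\epsilon^2/(2K')$ and $\bar c_h=\sum_{\omega\text{ silent}}p(\omega)c(\omega)$. The first round is empty. Each later round has one of two forms.

*Waiting round.* This form is used when the next step is special. With probability $\delta'$ the step is performed, and its outcome is called the *jump* of the round. Otherwise nothing happens. The *hazard* of the round is $m=\delta'$.

*Ordinary round.* First draw a *script*: simulate $\pi$ from the current history, conditioning each outcome in turn on being silent. End the script when $\pi$ stops, when the next step is special, or as soon as the sums over the script satisfy
$$\textstyle\sum m_h\ge\delta,\qquad\sum\Delta_h\ge1,\qquad\text{or}\qquad\|\sum\bar c_h\|_\infty\ge\epsilon.$$
Then perform the scripted steps in order. At each step, every large outcome $\omega$ occurs with probability $p(\omega)$. Such an outcome is the *jump*, and it ends the round. Otherwise the scripted outcome occurs. The hazard is $m=\sum m_h$.

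Every round has $m\le2\delta$. Every script has $\sum\Delta_h\le2$ and $\sum\bar c_h\le2\epsilon$.

Equivalently, one may perform the steps first and, after a jump, complete the script from the shadow run. So the performed steps form a run of $\pi$. Each performed outcome is a fresh draw, given the earlier performed steps and the scripts of completed rounds.

Given its script, an ordinary round is performed in full with probability at least $1-m\ge1/2$. Hence
$$\mathbf E\sum_{\text{scripts}}\sum_h\Delta_h\le2,\qquad\mathbf E\sum_{\text{scripts}}\sum_h\bar c_h\le2.\tag{4}$$

Counting rounds by the reason they end, their expected number is at most
$$3+2K'/\delta'+2K'+H+H/\delta+d/\epsilon.$$
Let $N$ be this integer divided by $\epsilon$.

The *state* of a round is the entire past, together with the round's script if it has one. Its *charge* is the sum, over earlier rounds, of $\sum\bar c_h$ and the cost of the jump. Its *risk* is the sum of $m^2$ over earlier rounds, plus the sum of $m$ over earlier rounds with a jump.

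A state is *terminal* if the run has ended or one of the following three events has occurred. Each has probability $O(\epsilon)$.

1. *The round number exceeds $N$.* This follows from Markov's inequality.

2. *The charge exceeds the true cost so far by more than $2\epsilon$ in some coordinate.* The excess is at most the sum of two quantities. The first is the martingale $\sum_t(\bar c_{h_t}-c(\omega_t)\mathbf 1[\omega_t\text{ silent}])$, which has variance at most $\chi$ per coordinate. The second is $\sum\bar c_h$ over the scripts of rounds with a jump, which has mean at most $4\delta$ by (4). The inequalities of Kolmogorov and Markov bound the probability by $d\chi/\epsilon^2+4d\delta/\epsilon\le5\epsilon$.

3. *The risk exceeds $\epsilon$.* Given its state, a round has a jump with probability at least $m/2$. So the expected final risk is at most $3(2\delta H+2K'\delta')\le9\epsilon^2$.

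#### Step 3: Labels and the plan

We label states by backward induction on the round number $r$. Terminal states have the label END.

Consider a non-terminal state in round $r$. The *symbol* of the round consists of its kind (loud if there is a jump, silent otherwise) and the label of the next state. If the symbol is loud and that label is not END, it also contains the tag of the jumping item, if reserved, and the cost of the jump rounded up to multiples of $\epsilon/N$.

By induction, the symbol lies in a set of size $A_r$ that does not depend on the instance. Put $\kappa_r=\epsilon/(N(A_r+1))$. We alter the symbol with independent coins, as follows. All probabilities are conditional on the state.

- First, turn silent symbols into (loud, END) with just enough probability to round the total loud probability up to a multiple of $\kappa_r$.
- Next, round the probability of each non-END symbol down to a multiple of $\kappa_r$, by sometimes replacing it with the END symbol of the same kind.

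All symbol probabilities are now multiples of $\kappa_r$. The symbol is altered with probability at most $\epsilon/N$.

The *label* of the state consists of the distribution of the altered symbol, the vector $b=\sum\bar c_h$, and the number $z=m^2$. The last two are rounded up to multiples of $\epsilon/N$. There are boundedly many labels, which completes the induction.

The rounds up to and including the first one with an END symbol are *recorded*. The run itself continues unaffected. By Step 2, recording stops before the run ends with probability $O(\epsilon)$.

The nodes of the plan are the sequences of recorded symbols that have positive probability. A node takes $\nu$, $b_v$ and $z_v$ from its last label, and the root takes them from the label of the initial state. A non-END loud edge takes its tag and allowance from its symbol. A (loud, END) edge receives whatever remains of the total allowance $1+6\epsilon$.

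We now check (2). At a non-terminal state, the allowances so far, including $b_v$, exceed the true cost so far by at most $6\epsilon$. Of this, $2\epsilon$ comes from the charge, $2\epsilon$ from the current script, and $2\epsilon$ from rounding. Thus the remaining allowance is non-negative, and *every recorded jump that fits is within the allowance of its edge*.

The second sum in (2) is at most $\epsilon$ from the risk, plus $2\epsilon$ from the last round, plus $2\epsilon$ from rounding. Also $s_v\le m+\kappa_r\le2\epsilon$.

The symbols trace a walk in the plan, ending at a random leaf $L$. Given the full state, the distribution of the next edge is the one written in the current label. Induction gives the following property.

> **(I)** Given that the walk is at $v$, the rest of the walk has transition probabilities $\nu$ and is independent of the current state, which includes the entire past.

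#### Step 4: The fractional policy

Items in $X$, and items with $\rho_i\in(\beta^-,\beta]$, are *dead* from the start. An item also dies at the end of a round if it appears in the script after the jump, with lag greater than $\delta^-$. That lag is less than $\delta$, so (B) applies to it. A step is *live* if its item is not dead when its round begins.

Conditional on reaching $v$, define for $\omega\in\Omega_a$
$$\begin{aligned}
y_{v,a}&=\Pr[\text{the script has a live step with action }a]+\delta'\Pr[\text{the round waits for a live step with action }a],\\
q_{v,\omega}&=p(\omega)\Pr[\text{the script has a live step with action }a\text{ at which }\omega\text{ is silent}],\\
x_{\sigma,\omega}&=\Pr[\text{the jump is }\omega,\text{ its step is live, and the walk takes }\sigma].
\end{aligned}$$

Given a script, a large outcome $\omega$ of one of its steps becomes the jump with probability between $(1-m)p(\omega)$ and $p(\omega)$. The total slack is therefore at most $m^2$, and waiting rounds have none. This gives (P1).

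Constraints (P2) and (P3) hold by construction. So does (P5), because reserved items never appear in scripts and the variables of items in $X$ vanish.

For (P4), consider an untagged item $i$ that is not dead from the start, so that $\rho_i\le\beta^-$. Then
$$y_{v,i}-q_{v,i}\le2\Pr[i\text{ jumps at }v\mid v]\le2\beta^-/\mu\le\gamma.$$

Suppose that $i$ occurs live in a script and again in a later one. Then its earlier occurrence came after the jump, with lag at most $\delta^-$. Given the earlier script, the positions at which such a jump could occur have total hazard at most $\delta^-$.

Conditional on $L=\ell$, the expected number of live occurrences of $i$ in recorded scripts is thus at most $1+D\delta^-/\mu\le1+\epsilon$. By (I), this expectation is the script part of $\sum_{v\in\ell}y_{v,i}$. The waiting part is at most $D\gamma\le\epsilon$.

Dividing all variables by $1+2\epsilon$ therefore gives a fractional policy. This shrinks the left side of (3) by at most the same factor, so it suffices to prove (3) before dividing.

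#### Step 5: The value

Fix the sets $Z_\ell$, and put $g_\ell(\omega)=\mathbf Ef(\omega\mid Z_\ell)$. Let the *credit* $u(h,\omega)$ equal the gain, except that gains in $(\theta^-,\theta]$ are replaced by zero. Silent outcomes then have credit at most $\theta^-$. Define the *overlap* $o_\ell=(u-g_\ell)_+$, so that $0\le u-o_\ell\le g_\ell$.

For a function $\phi(h,\omega)$, write
$$\bar\phi_t=\sum_{\omega\text{ silent at }h_t}p(\omega)\phi(h_t,\omega)\;+\;\phi(h_t,\omega_t)\,\mathbf 1[\omega_t\text{ not silent}].$$
The first summand is *counted* if step $t$ is live and lies in a recorded round with a silent edge. The second is *counted* if step $t$ is live and lies in any recorded round.

By (I), conditioning on the leaf does not change the distribution of the script at a node. Nor does it change the distribution of the jump on a given edge. A round with a silent edge is performed in full, and a jump with positive credit is within its allowance. Hence
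$$\sum_\ell P(\ell)\sum_\omega\lambda_\ell(\omega)g_\ell(\omega)\ \ge\ \mathbf E\Big[\text{counted part of }\sum_t\bar u_t\Big]-\mathbf E\sum_t\bar o_{L,t}.\tag{5}$$

*The credit.* By (A), $\mathbf E\sum_t\bar u_t\ge1-\epsilon$. The uncounted summands fall into three groups.

- *Steps that are not live.* Liveness is known before the outcome is drawn, so $\bar u_t$ may be replaced in expectation by the realized credit. By (B) and (C), the loss is at most $3\epsilon+\sum_{i\in X}\alpha_i$.
- *First summands in recorded rounds with a loud edge.* Given the state, the edge is loud with probability at most $2\epsilon$. By (4), the loss is at most $4\epsilon$.
- *Unrecorded rounds.* These exist with probability $O(\epsilon)$. Given the first unrecorded state, its round contributes at most $2$ in expectation, and all later rounds at most $1$.

The first term on the right of (5) is therefore at least $1-O(\epsilon)-\sum_{i\in X}\alpha_i$.

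*The overlap.* Fix a leaf $\ell$ and a run. Let $S_t$ be the set of outcomes before step $t$, and let $S$ be the set of all outcomes that fit. If $\omega_t$ fits, submodularity gives
$$o_\ell(h_t,\omega_t)\le f(\omega_t\mid S_t)-\mathbf E f(\omega_t\mid S_t\cup Z_\ell),$$
where the expectation is over $Z_\ell$ only. If $\omega_t$ does not fit, its overlap is zero. The sum telescopes:
$$\sum_to_\ell(h_t,\omega_t)\le f(S)-\mathbf Ef(S\cup Z_\ell)+\mathbf Ef(Z_\ell)\le\mathbf Ef(Z_\ell).$$

For each fixed $\ell$, the difference $Y_\ell=\sum_t(\bar o_{\ell,t}-o_\ell(h_t,\omega_t))$ is a sum of martingale differences. Only silent outcomes contribute to it, and they have $o_\ell\le u\le\theta^-$. Thus $\mathbf EY_\ell^2\le\theta^-$.

There are at most $1/\mu$ leaves. However $L$ depends on the run, we get
$$\mathbf EY_L\le\Big(\sum_\ell\mathbf EY_\ell^2\Big)^{1/2}\le(\theta^-/\mu)^{1/2}\le\epsilon.$$
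So the subtracted term in (5) is at most $\sum_\ell P(\ell)\mathbf Ef(Z_\ell)+\epsilon$. This proves (3). ∎

## 5. A Polynomial-Time $(1-1/e-\epsilon)$-Approximate Policy

Inequality (3) supplies an improving direction at every point of the polytope. It remains to find the plan and the tags.

> **Figure 2. Continuous greedy over plans.**
>
> i. Independently give each item tag $j$ with probability $\epsilon/K$, for $j=1,\dots,K$. Otherwise leave it untagged.
>
> ii. For each plan in the list, set $\psi=0$ and $M=(n+D)/\epsilon$. Repeat the following $M$ times.
> - Estimate each $g_\ell(\omega)=\mathbf Ef(\omega\mid Z_\ell(\psi))$ to within $\epsilon f(\{\omega\})/(nD)$.
> - Find a fractional policy $\psi'$ that maximizes the estimate of $\sum_\ell P(\ell)\sum_\omega\lambda'_\ell(\omega)g_\ell(\omega)$.
> - Add $\psi'/M$ to $\psi$.
>
> iii. Perform (i) and (ii) $\lceil2(K/\epsilon)^K\ln(1/\epsilon)\rceil$ times. Execute, as in Figure 1, the result with the largest estimated $\Phi$.

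**Theorem 3 (Approximately Optimal Polynomial-Time Policy).** For every $d\ge1$ and $\epsilon>0$ there is a constant $C=C(d,\epsilon)$ with the following property. On every instance of the model in Section 2, a randomized algorithm outputs a policy $\pi$ with at most $C$ batches and
$$\mathbf E\,V_{1+\epsilon}(\pi)\ge(1-1/e-\epsilon)\,\mathrm{OPT}.$$
Its running time is $C$ times a polynomial in the input size whose degree does not depend on $d$ or $\epsilon$.

*Proof.* In one trial, the items $r_j$ receive their prescribed tags with probability at least $(\epsilon/K)^K$. Given this, Markov's inequality shows that $\sum_{i\in X}\alpha_i\le2\epsilon\,\mathrm{OPT}$ with probability at least $1/2$. With probability at least $1-\epsilon$, some trial has both properties. Consider that trial and the plan supplied by Theorem 2.

Every fractional policy has $y_{v,i}\le1$. By (1) and (P1), it satisfies
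$$\sum_\ell P(\ell)\sum_\omega\lambda_\ell(\omega)f(\{\omega\})\le nD\cdot\mathrm{OPT}.$$
Thus the estimates in step (ii) determine the linear objective to within $\epsilon\,\mathrm{OPT}$ on the whole polytope.

The same accuracy is available for $\Phi$. Order $\Omega$, and expand $f(Z_\ell)$ as the sum of the marginal values of its elements over their predecessors. Every sampled marginal value lies in $[0,f(\{\omega\})]$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\epsilon$.

View $Z_\ell(\psi)$ as the support of a Poisson process with intensity $\lambda_\ell$. One iteration adds an independent process of intensity $\lambda'_\ell/M$, whose total is at most $(n+D)/M=\epsilon$. The added process consists of the single point $\omega$ with probability at least $e^{-\epsilon}\lambda'_\ell(\omega)/M$. By monotonicity and (3),
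$$\Phi(\psi+\psi'/M)-\Phi(\psi)\ge\frac{e^{-\epsilon}}M\Big((1-O(\epsilon))\mathrm{OPT}-\Phi(\psi)\Big).$$

After $M$ iterations, $\Phi(\psi)\ge(1-1/e-O(\epsilon))\mathrm{OPT}$. The final $\psi$ is an average of fractional policies, so it is one itself. Lemma 1 now applies. Replacing $\epsilon$ by a sufficiently small constant multiple of it completes the proof. ∎

## 6. Discussions

### 6.1. Optimality of the Ratio

Take deterministic items of cost $1/k$. A policy with budget $1+\epsilon$ collects at most $(1+\epsilon)k$ of them. By submodularity, a random subset of $k$ of these retains at least a $1/(1+\epsilon)$ fraction of the value.

If $1-1/e$ could be replaced by a larger constant in Theorem 3, we could therefore beat $1-1/e$ for maximum $k$-coverage. By Feige (1998), this would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 6.2. Keeping the Budget Exactly

If all costs are multiples of $1/k$ for a fixed $k$, choosing $\epsilon<1/k$ removes the enlargement. For one budget and arbitrary deterministic costs, it can be removed for most values of the budget. Write $\mathrm{OPT}(B)=\max_\pi V_B(\pi)$.

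**Proposition 1 (Most Budgets).** Fix $\epsilon\in(0,1)$. Suppose that $d=1$ and that each action has a deterministic cost of at most $1$. For all $B\in[1,2]$ outside a set of measure at most $\epsilon$, a randomized polynomial-time policy obtains $(1-1/e-\epsilon)\mathrm{OPT}(B)$ without exceeding $B$.

*Proof.* A run of cost at most $2$ splits into a prefix of cost at most $1$, a single item, and a suffix of cost at most $1$. Hence $\mathrm{OPT}(2)\le3\,\mathrm{OPT}(1)$. With $\eta=\epsilon^2/4$, monotonicity gives
$$\int_{1+\eta}^2\ln\frac{\mathrm{OPT}(B)}{\mathrm{OPT}(B-\eta)}\,dB\le\eta\ln3 .$$
So $\mathrm{OPT}(B-\eta)\ge(1-\epsilon/2)\mathrm{OPT}(B)$ outside a set of measure at most $\eta+2\eta(\ln3)/\epsilon\le\epsilon$.

Apply Theorem 3 with budget $B-\eta$ and accuracy $\eta/2$. Since costs are known in advance, the policy can stop before an overflow. ∎

### 6.3. Additive Objectives

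If $f$ is additive, replace step (ii) by one linear program that maximizes $\sum_\ell P(\ell)\sum_\omega\lambda_\ell(\omega)f(\{\omega\})$. Theorem 2 with $Z_\ell=\emptyset$ and the last sentence of Lemma 1 then give the ratio $1-\epsilon$ under budget $1+\epsilon$.

This is the guarantee of Bhalgat et al. (2011) and Li and Yuan (2013). Here it holds for any fixed number of budgets, with the running time and the number of batches of Theorem 3.

## 7. Concluding Remarks

Under a matroid constraint, the best ratio attainable in polynomial time needs no observations. Under a budget it does. If the budgets may be enlarged by $1+\epsilon$, a number of observations depending only on $d$ and $\epsilon$ suffices, even when costs are random and correlated with rewards.

We have not shown that the enlargement can be removed for every budget, even with deterministic costs. We also leave open the combination of budgets with a general matroid. Finally, for one budget, deterministic costs and one action per item, the adaptivity gap lies between $1.588$ and the bound $2$ of Bradac et al. (2019). We have not determined its exact value.

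## Appendix A. Proofs

### A.1. The Loss from Overflow

**Lemma 2 (Overflow).** Let $(R_i,C_i)$ be independent pairs with $R_i\subseteq\Omega$, $C_i\in[0,\chi]^d$ and $\mathbf E\sum_iC_i\le2$. Let $R=\bigcup_iR_i$, and let $\mathcal B$ be the event that $\sum_i(C_i-\mathbf EC_i)\not\le3\epsilon$. For every non-negative monotone submodular $g$,
$$\mathbf E[g(R)\mathbf 1_{\mathcal B}]\le4\epsilon\,\mathbf Eg(R).$$

*Proof.* Let $\tau$ be the first index at which a centered partial sum exceeds $\epsilon$ in some coordinate. Each coordinate of the total has variance at most $2\chi$. Kolmogorov's inequality gives
$$\Pr[\mathcal B]\le\Pr[\tau<\infty]\le2d\chi/\epsilon^2=2\epsilon.$$
Similarly, the event $\mathcal B_i$ that the centered sum over indices after $i$ exceeds $\epsilon$ in some coordinate has probability at most $2\epsilon$. Since $\chi\le\epsilon$, we have $\mathcal B\subseteq\{\tau<i\}\cup\mathcal B_i$ for every $i$.

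Write $g(R)=g(\emptyset)+\sum_iW_i$, where $W_i$ is the marginal value of $R_i$ over its predecessors. The variable $W_i$ is independent of $\mathcal B_i$. Given the pairs up to $\tau$, submodularity and independence bound the mean of $\sum_{i>\tau}W_i$ by $\mathbf Eg(R)-g(\emptyset)$. Therefore
$$\mathbf E[g(R)\mathbf 1_{\mathcal B}]\le2\epsilon g(\emptyset)+4\epsilon\big(\mathbf Eg(R)-g(\emptyset)\big).\qquad∎$$

### A.2. Proof of Lemma 1

Imagine that the execution continues after an overflow. Fix a leaf $\ell$ with loud edges $\sigma_1,\dots,\sigma_k$. Let $\xi_j$ be the distribution that gives probability $x_{\sigma_j,\omega}/\nu_{\sigma_j}$ to $\omega$, and the remainder to the dummy.

Call a tuple $J=(J_1,\dots,J_k)$ *proper* if its non-dummy entries belong to distinct items. Let $\mathcal E(J)$ be the event that the policy reaches $\ell$, with each $\sigma_j$ announced by $J_j$. These events are disjoint as $\ell$ and $J$ vary.

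*The probability of $\mathcal E(J)$.* Along $\ell$, announcements come from independent sources. There is one source for each untagged item, and one per node for each tagged item and for the dummy. At node $v$, their announcement probabilities sum to at most $s_v+z_v$.

For an untagged item, put $s_{v,i}=y_{v,i}-q_{v,i}$ and $T_i=\sum_{v\in\ell}s_{v,i}\le D\gamma$. The item makes no announcement with probability
$$1-T_i\ge(1-T_i^2)\prod_{v\in\ell}(1-s_{v,i}).$$
Moreover, $\sum_iT_i^2\le D^2\gamma\le\epsilon$. For proper $J$, it follows that
$$\begin{aligned}\Pr[\mathcal E(J)]&\ge(1-\epsilon)\prod_{v\in\ell}(1-s_v-z_v)\prod_j\nu_{\sigma_j}\xi_j(J_j)\prod_{\text{silent }\sigma\in\ell}\frac{\nu_\sigma}{1-s_{v(\sigma)}}\\&\ge(1-O(\epsilon))\,P(\ell)\prod_j\xi_j(J_j).\end{aligned}\tag{6}$$
Here $v(\sigma)$ is the node that $\sigma$ leaves. The last inequality uses (2) and $s_v\le1/2$.

*The value on $\mathcal E(J)$.* Given $\mathcal E(J)$, the untagged items outside $J$ are independent. Item $i$ is played at $v$ and stays silent with outcome $\omega$ with probability $q_{v,\omega}/(1-T_i)$. The expected cost of all such outcomes is at most $\sum_vb_v+\epsilon$.

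Let $R$ be the set of these outcomes at nodes left by silent edges. Let $J'$ be the set of non-dummy entries of $J$ that are within their allowances. Only the last entry of $J$ can exceed its allowance. In that case it lies in the last batch, which contributes nothing to $R$.

Outside the event $\mathcal B$ of Lemma 2, all of $J'\cup R$ therefore fits under budget $1+10\epsilon$. Applying that lemma to $g(\cdot)=f(J'\cup\cdot)$ shows that the conditional value is at least $(1-4\epsilon)\mathbf Ef(J'\cup R)$.

*Comparison with independent draws.* Draw each $J_j$ independently from $\xi_j$. Independently, let each untagged item $i$ contribute a set $R^0_i$ of at most one outcome. It contains $\omega$ with probability $\sum_vq_{v,\omega}$, summed over the nodes of $\ell$ left by silent edges. Put $R^0=\bigcup_iR_i^0$ and $G_\ell=\mathbf Ef(J'\cup R^0)$.

By (6) and monotonicity, leaf $\ell$ contributes at least
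$$(1-O(\epsilon))\,P(\ell)\,\mathbf E\big[f(J'\cup R^0_{-J})\,\mathbf 1[J\text{ proper}]\big],$$
where $R^0_{-J}$ omits the items of $J$. We bound the two losses relative to $G_\ell$.

By (P4), an untagged item has probability at most $\gamma/\mu$ under each $\xi_j$. By (P5), a tagged item is in the support of at most one $\xi_j$.

Omitting the items of $J$ costs at most $\sum_{i\text{ in }J}f(R_i^0\mid\bigcup_{i'<i}R^0_{i'})$. This has expectation at most $(D\gamma/\mu)G_\ell\le\epsilon G_\ell$.

For improper tuples, bound $f$ by the sum of its values on $R^0$ and on the single entries of $J'$. Each of these at most $D+1$ terms has mean at most $G_\ell$. Given $R^0$, or given any one entry of $J$, the tuple is improper with probability at most $D^2\gamma/\mu$. This loss is also at most $\epsilon G_\ell$.

Summing over the leaves, the policy has value at least $(1-O(\epsilon))\sum_\ell P(\ell)G_\ell$.

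*Comparison with $\Phi$.* The set $J'\cup R^0$ is a union of independent draws of at most one outcome each, whose probability vectors add up to $\lambda_\ell$. Consider one draw, with probability vector $\zeta$, and fix the union $S$ of the others. The expected value is $f(S)+\sum_\omega\zeta(\omega)f(\omega\mid S)$.

By submodularity, replacing this draw by a Poisson process of intensity $\zeta$ cannot increase the value. Replacing all draws in turn gives $G_\ell\ge\mathbf Ef(Z_\ell(\psi))$, which proves the first claim.

Finally, inclusion–exclusion gives $\Pr[\omega\in J'\cup R^0]\ge(1-D\gamma/\mu)\lambda_\ell(\omega)$. This proves the claim for additive $f$. ∎
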